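# Pessimism by Perturbed Rewards Is a Kernel Phenomenon

Claude

*Autonomous unpublished manuscript*

## Abstract

VIPeR (Nguyen-Tang & Arora, 2023) replaces the confidence regions of pessimistic offline reinforcement learning by a few models fitted to randomly perturbed rewards. Its analysis requires networks that behave as kernel machines. We prove two converses showing that no choice of noise, training procedure or aggregation rule removes this restriction.

First, consider any norm on $N$ parameters, with distortion $\Delta$ from the nearest Hilbert norm. Suppose that a policy evaluates $M$ models, possibly chosen adaptively, and matches the guarantee of explicit confidence bounds up to a factor $\beta$. Then $\Delta=\tilde{\mathcal O}((1+\beta)^2M^{3/2})$. Gaussian perturbation attains $\beta=\tilde{\mathcal O}(\Delta)$ with logarithmic $M$. Thus, up to polylogarithmic factors, a small ensemble can replace confidence regions if and only if the class is a kernel ball. Two-layer ReLU networks with weight decay, pooled over $N$ inputs, require $\tilde\Omega(N/(1+\beta)^2)$ evaluations.

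Second, for every bounded symmetric convex class, we characterize the minimax sub-optimality of learners that train only on logged actions, whatever their ensemble size. Up to logarithms and a parametric term, it is the error of a fixed kernel smoother. For ReLU networks it remains constant until the sample size is exponential in the input dimension, even with expert data.

## 1 Introduction

In offline reinforcement learning (RL), a policy is learned from logged experience, with no opportunity to try the actions that the log leaves out (Levine et al., 2020). The standard safeguard is *pessimism*, which judges each action by a lower confidence bound (LCB) on its value. The loss of the resulting policy is controlled by the uncertainty at the optimal action alone (Jin et al., 2021).

Confidence bounds are expensive for large models, so practical methods train an ensemble and read the uncertainty off its predictions. Nguyen-Tang & Arora (2023) gave this practice a guarantee. Their algorithm, VIPeR, fits logarithmically many networks to rewards perturbed by Gaussian noise and follows their minimum. It recovers the LCB guarantee while selecting actions with a few forward passes. However, the analysis takes place in the neural tangent kernel (NTK) regime, where a network is a linear model with a Euclidean penalty and learns no features. Since the appeal of networks is that they can outperform kernels, this leaves the question: *for which function classes can a few perturbed models take the place of a confidence region?*

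In this work, we show that kernel classes are essentially the only ones. Our main theorem covers every norm, and it allows unlimited training time, unlimited memory and any rule for combining predictions. It shows that the cost of implicit pessimism is polynomially equivalent, up to logarithms, to the distance of the norm from a Hilbert norm. A second theorem removes the limit on the ensemble size and allows arbitrary nonlinear dependence on the action. It shows that a learner which trains only on logged actions gains no statistical advantage over a fixed kernel smoother. Both obstructions appear with two actions and horizon one.

## 2 Related Work

**Randomized value functions.** Exploration through perturbed value estimates was developed by Osband et al. (2016). Ishfaq et al. (2021) analyze general function classes under an anti-concentration assumption on the perturbed fits. Ensembles are widely used in offline RL (An et al., 2021; Bai et al., 2022; Ghasemipour et al., 2022), and the closest work to ours is Nguyen-Tang & Arora (2023). Janz et al. (2026) show that linear ensemble sampling on the $d$-dimensional ball needs more than $d/2$ members. Their bound concerns one algorithm with infinitely many actions in a Euclidean model. Ours concerns all algorithms and identifies the models for which small ensembles exist.

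**Offline RL with function approximation.** Beyond linear models, pessimism has been implemented through pointwise bonuses (Di et al., 2024), and through objectives that evaluate unchosen actions at logged states (Kumar et al., 2020; Xie et al., 2021). Theorem 4 quantifies the cost of ignoring those actions. In classification, Goldwasser et al. (2020) identified a related benefit of unlabeled test inputs. We use Donoho's (1994) duality between confidence widths and linear estimators.

**Sketching and Hilbert spaces.** Our proof treats an ensemble as a linear sketch of the confidence width. Andoni et al. (2015) characterize the norms with small sketches, which include non-Hilbertian norms such as $\ell_1$ (Indyk, 2006). Kwapień (1972) characterizes Hilbert spaces by type and cotype, and Johnson & Naor (2010) nearly characterize them by dimension reduction. Section A.1 separates what we take from this literature from what is new.

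## 3 Preliminaries

### 3.1 Offline decision making

We work with horizon one. An episodic Markov decision process can pay no reward after its first step, so our lower bounds extend to every horizon.

Actions belong to a set $\mathcal X\subseteq\mathbb R^N$ with nonempty interior, where $N\ge2$. A state $s$ is an ordered tuple of $A$ actions. The mean reward of $x$ is $\langle\theta^*,x\rangle$, where $\|\theta^*\|\le1$ for a known norm $\|\cdot\|$. If $x^*$ is an optimal action in $s$, then
$$\mathrm{SubOpt}(\hat\pi;s)=\langle\theta^*,x^*-\hat\pi(s)\rangle .$$

**Offline regime.** The learner observes a fixed design $x_1,\dots,x_K\in\mathcal X$ and rewards $r_k=\langle\theta^*,x_k\rangle+\varepsilon_k$, with independent $\varepsilon_k\sim\mathcal N(0,1)$. We include any randomness of the policy in the randomness of the learner.

**Notation.** We write $\|\cdot\|_*$ for the dual norm, $|\cdot|$ for the Euclidean norm, and $\|x\|_G^2=x^\top Gx$. The letters $c,C$ denote positive absolute constants. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide logarithmic factors.

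### 3.2 Kernels and neural networks

A Euclidean norm gives a kernel ball. In the NTK regime, $x$ is the gradient of the network at initialization.

Weight decay outside that regime gives a different norm. Let $\mathcal F_{\rm ReLU}$ consist of the networks, of any width,
$$f(z)=\sum_jc_j(\langle w_j,z\rangle+b_j)_+,\qquad \tfrac12\sum_j(c_j^2+|w_j|^2+b_j^2)\le1,$$
on the unit ball of $\mathbb R^d$. Rescaling each neuron shows that this is the symmetric convex hull of the neurons with $|w|^2+b^2\le1$ (Neyshabur et al., 2015).

Such a class fits Section 3.1 through *pooling*. Fix inputs $z_1,\dots,z_N$, identify $f$ with its vector of values, and let $\mathcal X=\{x\ge0:\sum_ix_i\le1\}$. An action is then a lottery over outcomes, with value $\sum_ix_if(z_i)$. Section 5.2 treats networks without pooling.

## 4 Algorithm

**Definition 1 (Distortion).** The distortion $\Delta$ is the least number for which some $G\succ0$ satisfies $\|\theta\|\le\|\theta\|_G\le\Delta\|\theta\|$ for all $\theta$.

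This is the Banach–Mazur distance to Euclidean space. A norm and its dual have the same distortion. Algorithm 1 is VIPeR run with the kernel closest to the class.

> **Algorithm 1: Perturbed rewards with the nearest kernel**
>
> **Input:** the data, the matrix $G$ of Definition 1, a noise level $\sigma$ and an ensemble size $M$.
>
> 1. For $i=1,\dots,M$, draw independent $\xi^i_k\sim\mathcal N(0,\sigma^2)$ and $\zeta^i\sim\mathcal N(0,\sigma^2G^{-1})$.
> 2. Fit $\theta_i=\arg\min_\theta\sum_k(\langle\theta,x_k\rangle-r_k-\xi_k^i)^2+\|\theta-\zeta^i\|_G^2$.
>
> **Output:** $\hat\pi(s)\in\arg\max_{x\in s}\min_i\langle\theta_i,x\rangle$.

Our converse applies to a much larger family of algorithms.

**Definition 2 ($M$-query learner).** A learner is an *$M$-query learner* if its policy accesses a state only through at most $M\ge1$ queries. A query names any model $\theta\in\mathbb R^N$ and returns its predictions $\langle\theta,x\rangle$ on the actions of the state. Each query, and the final decision, may be any measurable function of the data, the learner's randomness and the earlier answers.

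The queried models need not have bounded norm. They may be trained with arbitrary noise, bootstrapping or penalties on unlogged actions. Their predictions may be combined by a minimum, a quantile or any other rule.

## 5 Sub-optimality Analysis

### 5.1 The number of models needed for pessimism

**Definition 3 (Width and pessimistic learner).** The *width* of an action is
$$\omega(x)=\max\Big\{\langle\theta,x\rangle:\ \|\theta\|\le1,\ \sum_k\langle\theta,x_k\rangle^2\le1\Big\}.$$
A learner is *$(\beta,\delta)$-pessimistic* if, for every design, every $\theta^*$ and every state,
$$\Pr\big[\mathrm{SubOpt}(\hat\pi;s)\le\beta\,\omega(x^*)\big]\ge1-\delta .$$

For the Euclidean norm, $\|x\|_{\Lambda^{-1}}\le\omega(x)\le\sqrt2\|x\|_{\Lambda^{-1}}$ with $\Lambda=I+\sum_kx_kx_k^\top$. So Definition 3 has the form of the main term in Theorem 1 of Nguyen-Tang & Arora (2023). Explicit confidence bounds meet it for every norm.

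**Proposition 1.** *For every norm, some $N$-query learner is $(\beta,\delta)$-pessimistic with $\beta=2\sqrt{2\log(2A/\delta)}$.*

The argument for VIPeR gives the following guarantee with logarithmically many queries.

**Theorem 1.** *Let $\sigma=\Delta+\sqrt{2\log(6A/\delta)}$ and $M=\lceil6\log(3A/\delta)\rceil$. Then Algorithm 1 is $(\beta,\delta)$-pessimistic with $\beta=\sigma\big(1+\sqrt{2\log(3M/\delta)}\big)$.*

Our main result is its converse. Define the Gaussian complexity constant
$$\tau=\sup_n\ \sup_{\|y_i\|_*\le1}\ n^{-1/2}\,\mathbb E\Big\|\sum_{i=1}^ng_iy_i\Big\|_*,\qquad g\sim\mathcal N(0,I_n).$$

**Theorem 2.** *Let $A=2$. For any norm, if some $M$-query learner is $(\beta,1/10)$-pessimistic, then*
$$\Delta\le C(1+\beta)^2(M\log N)^{3/2}\tag{1}$$
*and*
$$\Delta\le C(1+\beta)\,\tau\sqrt M.\tag{2}$$

**Remark 1.** Consider any family of norms with $N\to\infty$. By Theorems 1 and 2, $M$ and $\beta$ can both be polylogarithmic in $N$ if and only if $\Delta$ is polylogarithmic in $N$. In that case Gaussian perturbation in a fixed kernel already achieves this.

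**Corollary 1.** *Pool $\mathcal F_{\rm ReLU}$ over the inputs $z_i=(i/N)e_1$, $i\le N$. Every $(\beta,1/10)$-pessimistic $M$-query learner has*
$$M\ge\frac{cN}{(1+\beta)^2\log N}.$$

A kernel class needs a constant number of queries in the same setting. The network class needs nearly as many as it takes to read the action coordinate by coordinate. Table 1 gives further examples.

| Class | $\Delta$ | Requirement from Theorem 2 |
|---|---|---|
| Kernel ball | $1$ | none |
| $\ell_p$ ball, $1\le p<2$ | $N^{1/p-1/2}$ | $M(1+\beta)^2=\tilde\Omega(N^{2/p-1})$ |
| Nuclear norm ball, $d\times d$ | $\sqrt d$ | $M(1+\beta)^2=\tilde\Omega(d)$ |
| Pooled ReLU networks | $\Theta(\sqrt N)$ | $M(1+\beta)^2=\tilde\Omega(N)$ |
| $\ell_\infty$ ball | $\sqrt N$ | $M^3(1+\beta)^4=\tilde\Omega(N)$ |

*Table 1. The three middle rows have $\tau=\mathcal O(\sqrt{\log N})$, so Algorithm 1 has the optimal $\beta$ there, up to logarithms, among learners with polylogarithmic $M$. See Tomczak-Jaegermann (1989) for $\Delta$ and $\tau$ of the classical norms.*

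For the minimum rule, this optimality holds for every norm.

**Theorem 3.** *Let $A=2$ and let $\mathcal X$ contain a neighborhood of the origin. Suppose that a learner outputs $M$ models and acts greedily on their minimum, breaking ties by position. If it is $(\beta,\delta)$-pessimistic with $\delta<1/(4N^4)$, then $\beta+2\ge\Delta/\sqrt M$.*

### 5.2 Ensembles of unlimited size

Now let the actions be the elements of an arbitrary finite set $\mathcal Z$. Let the reward function $f^*$ belong to a compact symmetric convex class $\mathcal F$ of functions $\mathcal Z\to[-2,2]$.

Fix a distribution $\mu$ on $\mathcal Z$. An instance consists of $f^*$, a distribution of two-action states, and an *optimal* behavior policy whose chosen action has law $\mu$. The optimal-policy concentrability is therefore $\kappa=1$.

**Definition 4 (In-sample learner).** An *in-sample learner* knows $\mathcal F$ and $\mu$. It sees $K\ge2$ independent logged pairs $(z_k,r_k)$ with standard Gaussian reward noise, but not the unchosen actions. Its output is unrestricted. Let $\mathsf R$ be the minimax expected sub-optimality of such learners.

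At horizon one, this covers VIPeR with any architecture, noise law and ensemble size. Define
$$\bar\omega(z)=\max\{f(z):f\in\mathcal F,\ \|f\|_{L_2(\mu)}^2\le1/K\},\qquad\mathsf W=\mathbb E_\mu\bar\omega .$$
A *kernel smoother* is an estimator $\hat f(z)=\frac1K\sum_ku_z(z_k)r_k$ whose weight functions $u_z$ are fixed before the data are seen.

**Theorem 4.** *For every $\mathcal F$, $\mu$ and $K$,*
$$\frac{c\,\mathsf W}{\log K}-\frac1{\sqrt K}\ \le\ \mathsf R\ \le\ C\sqrt{\log K}\;\mathsf W+\frac CK .$$
*Moreover:*

1. *The best kernel smoother has worst-case root mean squared error between $\bar\omega(z)/2$ and $3\bar\omega(z)$ at each $z$.*
2. *There are $K$ fixed features whose span approximates every $f\in\mathcal F$ within $3\mathsf W$ in $L_1(\mu)$.*

So in-sample learning succeeds only on classes that fixed features already approximate.

**Corollary 2.** *For $\mathcal F_{\rm ReLU}$ in dimension $d$, there is a $\mu$ such that $\mathsf R\ge1/100$ whenever $100\le K\le e^{d/16}$.*

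**Remark 2.** Regression over $\mathcal F_{\rm ReLU}$ has polynomial sample complexity in every dimension (Bach, 2017). In their continuous-control experiments, Nguyen-Tang & Arora (2023) add a penalty on out-of-distribution actions and argue that continuous action spaces require it. Corollary 2 shows that some use of unchosen actions is necessary even with two actions.

## 6 Conclusion

A few models can replace a confidence region exactly when the class is close to a kernel ball. Without access to unchosen actions, even unlimited ensembles are confined to the accuracy of kernel smoothing.

For general norms and arbitrary aggregation rules with polylogarithmic $M$, our bounds place the optimal $\beta$ between $\sqrt\Delta$ and $\Delta$, up to logarithms. We leave this gap open. Our results do not restrict a learner that both trains on unchosen actions and inspects actions by means other than model evaluations.

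## A Proofs of the Main Results

### A.1 Technical Review and Proof Overview

**Technical review.** Hiding a spike in Gaussian noise is a standard way to prove sketching lower bounds (Andoni et al., 2013). The chain-rule treatment of adaptive queries follows Arias-Castro et al. (2013). Our division of the proof into two inequalities follows Kwapień's division into cotype and type. Large sections of the cube are a classical source of badly behaved spaces (Figiel & Johnson, 1980). The new steps are Lemmas A.1 and A.3.

**Proof overview.** A pessimistic policy must tell narrow actions from wide ones (Lemma A.1). Gaussian noise hides any signal of much smaller covariance from $M$ queries, and this proves (2).

That argument cannot prove (1). For the $\ell_\infty$ ball with no data, the width is the $\ell_1$ norm, which a median of a few Cauchy models estimates well. We therefore use the log, which can restrict the plausible parameters to a chosen subspace. We choose a subspace with no nearly sparse vectors, and show that $\mathcal O(M)$ random spikes then hide a dense Gaussian signal. This bounds the fat-shattering dimension of the class, and hence $\tau$.

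### A.2 Proof of Proposition 1 and Theorem 1

*Proof of Proposition 1.* Coordinate queries reveal the actions. By Lemma C.1, each action $x$ has a linear estimator $\sum_ku_kr_k$ whose worst-case bias and standard deviation sum to $\omega(x)$. Put $t=\sqrt{2\log(2A/\delta)}\ge1$. With probability at least $1-\delta$, each of the $A$ estimates has error at most $t\omega(x)$. Maximizing the estimate minus $t\omega(x)$ then loses at most $2t\omega(x^*)$. ∎

*Proof of Theorem 1.* Let $\Lambda=G+\sum_kx_kx_k^\top$ and $\hat\theta=\Lambda^{-1}\sum_kx_kr_k$. Every $\theta$ with $\|\theta\|_\Lambda\le1$ is feasible in Definition 3, so $\|x\|_{\Lambda^{-1}}\le\omega(x)$. We have
$$\langle\hat\theta-\theta^*,x\rangle=-x^\top\Lambda^{-1}G\theta^*+x^\top\Lambda^{-1}\sum_kx_k\varepsilon_k .$$
The first term has magnitude at most $\Delta\|x\|_{\Lambda^{-1}}$. The second is centered Gaussian with standard deviation at most $\|x\|_{\Lambda^{-1}}$. So, except with probability $\delta/3$, the error is at most $\sigma\|x\|_{\Lambda^{-1}}$ at all $A$ actions.

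The differences $\theta_i-\hat\theta=\Lambda^{-1}(\sum_kx_k\xi_k^i+G\zeta^i)$ are independent $\mathcal N(0,\sigma^2\Lambda^{-1})$ vectors. A standard Gaussian exceeds $-1$ with probability less than $e^{-1/6}$. Hence, except with further probability $Ae^{-M/6}\le\delta/3$, the score $\tilde Q(x)=\min_i\langle\theta_i,x\rangle$ is at most $\langle\theta^*,x\rangle$ at all actions.

Except with further prob $\delta/3$, we also have
$$\tilde Q(x^*)\ge\langle\hat\theta,x^*\rangle-\sigma\sqrt{2\log(3M/\delta)}\,\|x^*\|_{\Lambda^{-1}}.$$
On these events, $\mathrm{SubOpt}\le\langle\theta^*,x^*\rangle-\tilde Q(x^*)\le\beta\omega(x^*)$. ∎

### A.3 Proof of Theorem 2

Fix a learner as in the theorem and a nonzero interior point $x_0$ of $\mathcal X$. Let $V=x_0^\perp$. For a subspace $E\subseteq V$, define the seminorm
$$\omega_E(v)=\max\{\langle\theta,v\rangle:\theta\in E,\ \|\theta\|\le1\}.$$
On $V$, $\omega_V$ is the dual of the restricted norm. Write $\Theta_V$, $\Delta_V$ and $\tau_V$ for the unit ball, distortion and Gaussian complexity constant of the restricted norm.

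A *probe* is a deterministic procedure that applies at most $M$ adaptively chosen linear functionals to an unknown vector. We say that a random vector $v$ *masks* a random vector $u$ if, for every probe, the transcripts on $v$ and $v+u$ are within $1/10$ in total variation.

The following lemmas are proved in Section B.

**Lemma A.1.** *Suppose that $v$ masks $u$, that $\mathbb E\,\omega_E(v)\le\alpha$ with $\alpha>0$, and that $\Pr[\omega_E(u)\ge b]\ge0.98$. Then $b\le100(1+\beta)\alpha$.*

**Lemma A.2.** *We have $\Delta_V\le500(1+\beta)\tau_V\sqrt M$.*

**Lemma A.3.** *Suppose that $y_1,\dots,y_n\in V$ satisfy $\omega_V(y_i)\le1$ and are $t$-shattered by $\Theta_V$, in the sense of Lemma C.5. Then $n\le N$ and $t\sqrt n\le C(1+\beta)M$.*

*Proof of Theorem 2.* Choose a unit vector $\theta_0$ with $\langle\theta_0,x_0\rangle=\|x_0\|_*$. Every $\theta$ decomposes as $\theta'+\lambda\theta_0$, with $\theta'\in V$, $|\lambda|\le\|\theta\|$ and $\|\theta'\|\le2\|\theta\|$. If $G$ is as in Definition 1 for $V$, then
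$$\|\theta\|/\sqrt2\le(\|\theta'\|_G^2+\lambda^2)^{1/2}\le3\Delta_V\|\theta\|.$$
Thus $\Delta\le3\sqrt2\,\Delta_V$.

By the Hahn–Banach theorem, each functional on $V$ extends to $\mathbb R^N$ with the same norm. Hence $\tau_V\le\tau$, and Lemma A.2 gives (2).

Next, Lemmas A.3 and C.5 give
$$\tau_V\le C\int_0^1\min\Big\{\sqrt N,\frac{(1+\beta)M}{t}\Big\}\sqrt{\log(2/t)}\,dt\le C(1+\beta)M\log^{3/2}N,$$
where the last step splits the integral at $t=N^{-1/2}$. Substituting into Lemma A.2 gives (1). ∎

### A.4 Proof of Corollary 1 and Theorem 3

*Proof of Corollary 1.* On the grid $t=1/N,\dots,1$, every function has a unique expansion
$$f(t)=c_0+\sum_{j=1}^{N-1}c_j(t-j/N)_+.$$
Here $c_0=f(1/N)$, $c_1$ is the first chord slope, and the later coefficients are the changes in chord slope.

A neuron with $|w|^2+b^2\le1$ is bounded by $\sqrt2$. Its chord slopes are monotone and lie between $0$ and $w_1$. Hence its coefficients satisfy $\|c\|_1\le4$. Conversely, each basis function has norm at most $\sqrt2$. Therefore
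$$\|c\|_1/4\le\|f\|\le\sqrt2\|c\|_1 .$$
The space $\ell_1^N$ has distortion $\sqrt N$ and Gaussian complexity constant at most $\sqrt{2\log(2N)}$. So $\Delta\ge\sqrt N/6$ and $\tau\le6\sqrt{2\log(2N)}$. Apply (2). ∎

*Proof of Theorem 3.* Log only the zero action. Then $\omega=\|\cdot\|_*$, and the law of the ensemble does not depend on $\theta^*$.

Take $y,z$ from Lemma C.2 for the dual norm, with support points $y_i$ and $z_j$. For small $\rho>0$, consider the states containing $\pm\rho y_i$ and $\rho(\beta+2)z_j$, in both orders. There are at most $4N^4$ of them.

For each such state, choose a unit $\theta^*$ with $\langle\theta^*,z_j\rangle=-1$. Taking the action along $z_j$ loses at least $\rho(\beta+1)>\beta\omega(\rho y_i)$. So the learner takes it with probability at most $\delta$.

By a union bound, some ensemble $\theta_1,\dots,\theta_M$ avoids that action in all these states. Both orders occur, so its preferences are strict. With $m=\max_{i,l}|\langle\theta_l,y_i\rangle|$, it follows that $\max_l|\langle\theta_l,z_j\rangle|>m/(\beta+2)$ for every $j$. Hence
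$$\frac{\Delta^2m^2}{(\beta+2)^2}<\Delta^2\,\mathbb E\sum_l\langle\theta_l,z\rangle^2\le\mathbb E\sum_l\langle\theta_l,y\rangle^2\le Mm^2 .$$
This forces $m>0$ and proves the claim. ∎

### A.5 Proof of Theorem 4 and Corollary 2

**Step 1: The lower bound.** Let $f_z$ attain $\bar\omega(z)$. Fix $t>0$ with $p=\mu(\bar\omega\ge t)>0$. Draw $z'$ from $\mu$ conditioned on $\bar\omega\ge t$, and set $f^*=-f_{z'}/10$.

To generate a state, draw $z\sim\mu$. If $f^*(z)\ge f^*(z')$, offer $z$ and $z'$ in random order. Otherwise offer two copies of $z$. The behavior policy chooses $z$, so this is a valid instance.

Let $B$ be the event that the learned policy, if offered $z$ and $z'$ in random order, chooses the position of $z'$. Suppose first that the data come from the zero function. Conditioned on $\bar\omega(z)\ge t$, the points $z,z'$ are independent and identically distributed, and independent of the data. So $B$ has conditional probability $1/2$.

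For each $z'$, the true data law has Kullback–Leibler divergence $K\|f^*\|^2_{L_2(\mu)}/2\le1/200$ from the data law under the zero function. Pinsker's inequality therefore gives $\Pr[B]\ge0.45p$.

The loss is at least $\mathbf 1_B(\bar\omega(z')-f_{z'}(z))/10$, and $\mathbb E|f_{z'}(z)|\le K^{-1/2}$. Consequently,
$$\mathsf R\ge\tfrac1{10}\big(0.45\,t\,\mu(\bar\omega\ge t)-K^{-1/2}\big).\tag{3}$$
Integrating this tail bound over $t\in[K^{-1/2},2]$ yields $\mathsf W\le C\log K\,(\mathsf R+K^{-1/2})$.

**Step 2: Smoothers.** For a weight function $u$, let $b_z(u)=\max_{f\in\mathcal F}|f(z)-\mathbb E_\mu[uf]|$. Lemma C.1 gives
$$\bar\omega(z)=\min_u\big\{b_z(u)+\|u\|_{L_2(\mu)}/\sqrt K\big\}.\tag{4}$$
The corresponding smoother has worst-case bias $b_z(u)$. Its variance lies between $\|u\|_{L_2(\mu)}^2/K$ and $5\|u\|_{L_2(\mu)}^2/K$. This proves item 1. From now on, let $u_z$ attain (4).

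**Step 3: The upper bound.** For bounded $K$ the claim is trivial. Otherwise, apply Lemma C.6 with $\delta=1/K$ to the variables $u_z(z_k)r_k$. This estimates $f^*(z)$ within $C\sqrt{\log K}\,\bar\omega(z)$, except with probability $1/K$.

Act greedily on the resulting lower bounds. Except with probability $2/K$, the loss is at most twice this radius at the behavior policy's action. That action has law $\mu$, and the loss never exceeds $4$. Taking expectations proves the upper bound.

**Step 4: Fixed features.** Define an operator on $L_2(\mu)$ by $Tf(z)=\mathbb E_\mu[u_zf]/\sqrt{\bar\omega(z)}$, with value zero where $\bar\omega(z)=0$. By (4), its squared Hilbert–Schmidt norm is at most $K\mathsf W$. Its best rank-$K$ approximation $T_K$ therefore satisfies $\|T-T_K\|_{\rm op}\le\sqrt{\mathsf W}$.

For $f\in\mathcal F$, equation (4) and the Cauchy–Schwarz inequality give
$$\big\|f-\sqrt{\bar\omega}\,T_Kf\big\|_{L_1(\mu)}\le\mathsf W+\sqrt{\mathsf W}\,\|(T-T_K)f\|_{L_2(\mu)}\le3\mathsf W .$$
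This proves item 2. ∎

*Proof of Corollary 2.* Two independent uniform unit vectors have inner product above $1/2$ with probability at most $e^{-d/8}$. By a union bound, there are $\lfloor e^{d/16}\rfloor$ unit vectors with pairwise inner products at most $1/2$. Let $\mu$ be uniform on them.

The neuron $\frac2{\sqrt5}(\langle z,\cdot\rangle-\frac12)_+$ equals $1/\sqrt5$ at $z$ and vanishes at the other points. Thus $\bar\omega\ge1/\sqrt5$ everywhere. Apply (3) with $t=1/\sqrt5$. ∎

## B Proofs of Lemmas in Section A

We first bound what a probe can detect in Gaussian noise.

**Lemma B.1.** *Let $w\sim\mathcal N(0,\Gamma)$, and let $u$ be independent of $w$ with finite second moment. For a subspace $L$, put*
$$\chi(L)=\mathbb E\sup\{\langle a,u\rangle^2:a\in L,\ a^\top\Gamma a\le1\}.$$
*If the span of a probe's queries always satisfies $\chi\le\epsilon^2$, then its transcripts on $w$ and $w+u$ are within $\epsilon/2$ in total variation.*

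*Proof.* Orthogonalize the queries as they arrive, in the semi-inner product given by $\Gamma$.

Suppose that a residual $a$ has $a^\top\Gamma a=0$. Then $a$ annihilates the support of $w$. It also annihilates the support of $u$, since $\chi<\infty$. So the answer is the same function of the earlier answers in both experiments.

Otherwise, normalize the residual to $a^{(j)}$. Given $u$ and the past, its answer is $\mathcal N(0,1)$ in the first experiment and $\mathcal N(\langle a^{(j)},u\rangle,1)$ in the second.

By the chain rule, the divergence of the first experiment from the second, given $u$, is $\frac12\mathbb E_w\sum_j\langle a^{(j)},u\rangle^2$. This expectation is under the first experiment, where the queries are independent of $u$. Averaging over $u$ gives $\frac12\mathbb E_w\chi(L)\le\epsilon^2/2$, where $L$ is the final span. Pinsker's and Jensen's inequalities finish the proof. ∎

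### B.1 Proof of Lemma A.1

Let $\tilde v$ be an independent copy of $v$, and set
$$x=x_0+\rho\tilde v,\qquad x'=x_0+\rho(v+u).$$
Choose $\rho>0$ so small that $x,x'\in\mathcal X$ with probability at least $0.99$.

Since $x_0\in E^\perp$ is interior to $\mathcal X$, finitely many points of $\mathcal X\cap E^\perp$ span $E^\perp$. Log each of them $m$ times. As $m\to\infty$, the compact feasible sets in Definition 3 decrease to the unit ball of $E$. So $\omega$ decreases pointwise to $\omega_E$. Fix $m$ such that $\omega(x)\le\omega_E(x)+\rho\alpha$ with probability at least $0.99$.

By Markov's inequality and a union bound, with probability at least $0.92$ these two events hold together with
$$\omega_E(\tilde v)\le50\alpha,\qquad\omega_E(v)\le50\alpha,\qquad\omega_E(u)\ge b .$$
Call such an outcome *good*. Since $\omega_E(x_0)=0$, a good outcome has $\omega(x)\le51\rho\alpha$.

Train the learner on rewards with mean zero, and offer $x,x'$ in random order. Given the learner's output, the order and $x$, the policy is a probe of $v+u$. If $u$ were removed, the two actions would be independent and identically distributed. Since $v$ masks $u$, the policy chooses $x'$ with probability at least $0.4$.

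Suppose that $b>100(1+\beta)\alpha$, and fix a good outcome and an order. Choose $\theta^*$ in the unit ball of $E$ with $\langle\theta^*,x'\rangle=-\omega_E(x')$. Under this parameter the logged rewards have mean zero, exactly as above. Moreover,
$$\langle\theta^*,x-x'\rangle\ge\omega_E(x')-\omega_E(x)\ge\rho(b-100\alpha)>\beta\omega(x).$$
The learner's guarantee therefore bounds the probability of choosing $x'$ by $0.1$. Averaging over outcomes gives $0.4\le0.1+0.08$, a contradiction. ∎

### B.2 Proof of Lemma A.2

Take $y,z$ from Lemma C.2 for the norm $\omega_V$ on $V$. Let $\Gamma=\mathbb E\,yy^\top$. Independently, let $v\sim\mathcal N(0,\Gamma)$ and $u=\Delta_Vz/(5\sqrt M)$.

Then $\mathbb E\,uu^\top\preceq\Gamma/(25M)$, so $\chi(L)\le1/25$ whenever $\dim L\le M$. By Lemma B.1, $v$ masks $u$.

If the law of $y$ has rational weights, then $v$ has the law of $n^{-1/2}\sum_{i\le n}g_iy_i$ for some unit vectors $y_i$. Hence $\mathbb E\,\omega_V(v)\le\tau_V$, and continuity extends this to arbitrary weights. Also $\omega_V(u)=\Delta_V/(5\sqrt M)$. Apply Lemma A.1 with $E=V$. ∎

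### B.3 Proof of Lemma A.3

Define $J:\mathbb R^n\to V$ by $Je_i=y_i$. For a sign vector $\xi$, take half the difference of the parameters that realize the patterns $\xi$ and $-\xi$. This gives $\theta\in\Theta_V$ with $\xi_i\langle\theta,y_i\rangle\ge t$ for all $i$. The support function of $J^\top\Theta_V$ is therefore at least $t\|\cdot\|_1$, which means that
$$J^\top\Theta_V\supseteq[-t,t]^n.\tag{5}$$
In particular, $n\le N$ and $t\le1$.

Take $F$ and $c_0$ from Lemma C.3, and let $\Pi$ be the orthogonal projection onto $F^\perp$. Set
$$\epsilon=c_0^2/80,\qquad k=\lceil4M/\epsilon^3\rceil,\qquad\eta=c_0/60 .$$
Independently draw uniform indices $i_1,\dots,i_k\in[n]$, standard Gaussians $\gamma_1,\dots,\gamma_k$, and $g,g'\sim\mathcal N(0,I_n)$. Define
$$w=\sum_{l=1}^k\gamma_le_{i_l}+\Pi g',\qquad u=\eta g/\sqrt n .$$

Given the indices, $w$ is Gaussian, and $\langle a,w\rangle$ has variance
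$$q(a)=\sum_{l=1}^ka_{i_l}^2+|\Pi a|^2 .$$
Say that a subspace $L$ *exposes* coordinate $i$ if some $a\in L$ has $a_i^2>\epsilon^2q(a)$. Enlarging $L$ can only expose more coordinates. Fix a probe on $\mathbb R^n$.

**Step 1: On input $w$, few coordinates are exposed.** Draw one more independent pair $(i_{k+1},\gamma_{k+1})$, and let $w^+=w+\gamma_{k+1}e_{i_{k+1}}$. We keep $q$ unchanged.

Condition on all $k+1$ indices. Modify the probe so that it halts just before a query that would make its span expose $i_{k+1}$. Lemma B.1 applies to this probe with the shift $\gamma_{k+1}e_{i_{k+1}}$. Its halting probabilities on $w$ and $w^+$ thus differ by at most $\epsilon/2$. On either input, it halts exactly when the final span of the original probe exposes $i_{k+1}$.

Now remove the conditioning, and let $L$ be the final span of the original probe on $w^+$. Let $P$ be the orthogonal projection of $\mathbb R^{k+1}$ onto
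$$\{(a_{i_1},\dots,a_{i_{k+1}}):a\in L\}.$$
If $L$ exposes $i_{k+1}$, then $P_{k+1,k+1}>\epsilon^2/(1+\epsilon^2)\ge\epsilon^2/2$.

The vector $w^+$, and hence $L$, is invariant under permutations of the $k+1$ pairs. Since $\operatorname{tr}P\le M$, exchangeability gives $\mathbb E\,P_{k+1,k+1}\le M/(k+1)$. By Markov's inequality, the halting probability on $w^+$ is at most $2M/(\epsilon^2k)\le\epsilon/2$.

It follows that, on input $w$, an independent uniform coordinate is exposed with probability at most $\epsilon$. By Markov's inequality again,
$$\Pr\big[\text{more than }c_0^2n/4\text{ coordinates are exposed}\big]\le4\epsilon/c_0^2=1/20.\tag{6}$$

**Step 2: $w$ masks $u$.** Condition on $i_1,\dots,i_k$. Suppose that $L$ exposes at most $c_0^2n/4$ coordinates, and let $U$ be the set of unexposed ones. For $a'\in F$,
$$c_0\sqrt n\,|a'|\le\|a'\|_1\le\sqrt n\,|a'_U|+\tfrac{c_0}2\sqrt n\,|a'|,$$
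so $|a'|\le(2/c_0)|a'_U|$. Applying this to $a'=a-\Pi a$ shows that, for every $a\in\mathbb R^n$,
$$|a|^2\le\frac{18}{c_0^2}\big(|a_U|^2+|\Pi a|^2\big).\tag{7}$$

For $a\in L$ and $i\in U$ we have $a_i^2\le q(a)$. Together with (7), this shows that $q$ is positive definite on $L$. Let $(a^{(j)})$ be a $q$-orthonormal basis of $L$. Then $|\Pi a^{(j)}|^2\le1$, and for $i\in U$,
$$\sum_j(a_i^{(j)})^2=\max\{a_i^2:a\in L,\ q(a)\le1\}\le1 .$$
Summing (7) over the basis and using $\dim L\le n$ gives
$$\chi(L)=\frac{\eta^2}n\sum_j|a^{(j)}|^2\le\frac{36\eta^2}{c_0^2}=\frac1{100}.$$

Modify the probe so that it halts just before exposing more than $c_0^2n/4$ coordinates. By Lemma B.1, its transcripts on $w$ and $w+u$ are within $1/20$. The distance between the full transcripts exceeds this by at most the halting probability on $w$. Averaging over the indices and using (6), the full transcripts are within $1/10$.

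A probe of $Jw$ is also a probe of $w$. Therefore $Jw$ masks $Ju$.

**Step 3: Comparing widths.** Let $E=\{\theta\in V:J^\top\theta\in F\}$. Every $\theta\in E$ annihilates $J\Pi g'$, so
$$\mathbb E\,\omega_E(Jw)\le\mathbb E\sum_l|\gamma_l|\le k .$$
By (5),
$$\omega_E(Ju)\ge\frac{\eta t}{\sqrt n}\max\{\langle a,g\rangle:a\in F\cap[-1,1]^n\}.$$
If $n\ge n_0$, Lemma C.4 shows that this is at least $c_1\eta t\sqrt n$ with probability at least $0.98$. Lemma A.1 then gives $c_1\eta t\sqrt n\le100(1+\beta)k$, which is the claim. If $n<n_0$, the claim follows from $t\le1$. ∎

## C Support Lemmas

**Lemma C.1** (after Donoho, 1994). *Let $\mathcal F$ be a compact symmetric convex subset of a finite-dimensional space. Let $\ell$ be a linear functional and $R$ a linear map into a Euclidean space. Then*
$$\max_{f\in\mathcal F,\ |Rf|\le1}\ell(f)=\min_u\Big\{\max_{f\in\mathcal F}|\ell(f)-\langle u,Rf\rangle|+|u|\Big\}.$$

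*Proof.* The minimum is attained by coercivity. Symmetry removes the absolute value, and the minimax theorem exchanges the two optimizations. The infimum over $u$ of $\ell(f)-\langle u,Rf\rangle+|u|$ is $\ell(f)$ if $|Rf|\le1$, and $-\infty$ otherwise. ∎

**Lemma C.2** (the classical dual description of distortion). *Consider a norm with distortion $\Delta$ on a space of dimension at most $N$. There are random unit vectors $y,z$, each supported on at most $N^2$ points, with $\Delta^2\,\mathbb E\,zz^\top\preceq\mathbb E\,yy^\top$.*

*Proof.* Let $\mathcal C$ be the convex hull of the matrices $yy^\top$ with $y$ a unit vector. Suppose that the compact convex set $\mathcal C-\Delta^2\mathcal C$ misses the positive semidefinite cone. Strict separation gives $Q\succeq0$ with
$$\max_yy^\top Qy<\Delta^2\min_zz^\top Qz,$$
where $y,z$ range over unit vectors. Then $Q$ defines a Euclidean norm with distortion below $\Delta$, which is impossible. Carathéodory's theorem bounds the supports by $N(N+1)/2+1\le N^2$. ∎

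**Lemma C.3** (Kashin, 1977). *There is an absolute $c_0\in(0,1]$ such that every $\mathbb R^n$ has a subspace $F$ of dimension at least $n/2$ on which $\|a\|_1\ge c_0\sqrt n\,|a|$.*

**Lemma C.4.** *There are absolute $c_1,n_0>0$ with the following property. If $n\ge n_0$, $F\subseteq\mathbb R^n$ is a subspace of dimension at least $n/2$, and $g\sim\mathcal N(0,I_n)$, then*
$$h(g):=\max\{\langle a,g\rangle:a\in F\cap[-1,1]^n\}\ge c_1n$$
*with probability at least $0.98$.*

*Proof.* Let $m=\dim F$. By Vaaler (1979), every $m$-dimensional central section of $[-1,1]^n$ has volume at least $2^m$. By Urysohn's inequality, its Gaussian mean width is at least that of a Euclidean ball of the same volume. That ball has radius at least $c\sqrt m$, so $\mathbb Eh\ge c'n$.

The function $h$ is $\sqrt n$-Lipschitz, so its variance is at most $n$ by the Gaussian Poincaré inequality. Apply Chebyshev's inequality. ∎

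**Lemma C.5** (Mendelson & Vershynin, 2003). *Say that a class $t$-shatters $y_1,\dots,y_n$ if there are levels $h_i$ such that, for every $\xi\in\{\pm1\}^n$, some member $f$ satisfies $\xi_i(f(y_i)-h_i)\ge t$ for all $i$. Let $\mathrm{fat}(t)$ be the largest such $n$.*

*For $0<t<1$ and every probability measure $\nu$, a class bounded by one has $L_2(\nu)$ covering number at scale $t$ at most $(2/t)^{C\,\mathrm{fat}(ct)}$. Consequently, by Dudley's entropy integral, for all points $y_1,\dots,y_n$,*
$$n^{-1/2}\,\mathbb E\sup_f\sum_ig_if(y_i)\le C\int_0^1\sqrt{\mathrm{fat}(ct)\log(2/t)}\,dt .$$

**Lemma C.6** (median of means; see Lugosi & Mendelson, 2019). *Let $\delta\le1/2$ and $K\ge\lceil8\log(1/\delta)\rceil$. Given $K$ independent copies of a variable with variance $v$, the median-of-means estimator with $\lceil8\log(1/\delta)\rceil$ groups has error at most $C\sqrt{v\log(1/\delta)/K}$ with probability at least $1-\delta$.*
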